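**Research Article**

Claude

*Autonomous unpublished manuscript*

# A Kimberling theorem for Archimax copulas over finite mixtures of non-Fréchet extremal norms

**Abstract:** An Archimedean generator yields a copula in every dimension exactly if it is completely monotone. We study the same question for exchangeable Archimax copulas. The extremal stable tail dependence functions of exchangeable sequences are the 1-norm and the norms $\mathbb E[\max_n x_nW_n]$ with iid $W_n\sim F$. We prove that complete monotonicity remains necessary and sufficient for every finite mixture of these, other than the maximum norm, in which no $F$ is a Fréchet distribution. Fréchet components are allowed as soon as one $F$ lies outside an explicit exceptional class. This determines the admissible generators for every extremal norm. Some exception is unavoidable: for each finite mixture of two or more distinct $p$-norms with $1<p\le\infty$, we construct and simulate an exchangeable Archimax sequence that is not a frailty model under any parameterization.

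**Keywords:** Archimax copula, complete monotonicity, exchangeable sequence, frailty model, stable tail dependence function

**MSC 2020:** 60G09, 60E05, 62H05

## 1 Introduction

Throughout, $x=(x_1,x_2,\dots)$ is a non-negative sequence with finitely many non-zero entries. Let $\mathfrak L$ be the set of functions $\ell(x)$ that are homogeneous of order one, satisfy $\ell(1,0,\dots)=1$, and for which $\exp(-\ell)$ is the survival function of an exchangeable sequence $X^\circ$. These *stable tail dependence functions* are norms lying between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. A *generator* is a continuous, non-increasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(\infty)=0$ that decreases strictly where it is positive. The Archimax copulas of [1,2] have the form

$$C_{\varphi,\ell}(v_1,\dots,v_d)=\varphi\circ\ell\big(\varphi^{-1}(v_1),\dots,\varphi^{-1}(v_d),0,\dots\big).\tag{1}$$

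We call $\varphi$ *admissible* for $\ell$ if (1) is a copula for every $d$. Equivalently, $\varphi\circ\ell$ is the survival function of an infinite sequence.

Mai [17] distinguishes two kinds of generators. If $\varphi$ is completely monotone, that is, the Laplace transform of a positive variable $M$, then $X^\circ/M$ with independent $M$ has survival function $\varphi\circ\ell$. We call the resulting family of copulas a *frailty model*. It is conditionally iid, see [16, Remark 5.8], and its simulation reduces to that of $X^\circ$, for which see [4]. The bivariate algorithm of [17] is designed to reach the remaining generators, and its principal examples use norms that are defined in every dimension. This leads to our question. Do any of the remaining generators survive as the dimension grows, or is every infinite Archimax sequence a frailty model?

We build on two known results. The first settles the Archimedean case.

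**Theorem 1.1.** (Kimberling [11]) *A generator is admissible for $\|\cdot\|_1$ if and only if it is completely monotone.*

Consequently, $\varphi$ is admissible for $\|\cdot\|_p$, $p<\infty$, if and only if $\varphi(x^{1/p})$ is completely monotone. The copulas are then Archimedean, and thus again frailty models. For $\|\cdot\|_\infty$, every generator is admissible and gives the comonotone copula. In a fixed dimension $d$, being $d$-monotone is necessary and sufficient for the 1-norm [19] and sufficient for every $\ell$ [2], and the $p$-norms are treated in [18]. Maxima of infinite Archimax sequences are studied in [7], and distortions that preserve all copulas in [6]. We know of no earlier description of the admissible generators beyond the $p$-norms.

The second result describes $\mathfrak L$. For a distribution function $F$ on $[0,\infty)$ with unit mean and iid $W_n\sim F$, define as in [14]

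$$\ell_F(x)=\mathbb E\big[\max_n x_nW_n\big]=\int_0^\infty\Big(1-\prod_nF(u/x_n)\Big)du.$$

**Theorem 1.2.** (Mai [15]) *The set $\mathfrak L$ is a simplex whose extreme points are $\|\cdot\|_1$ and the norms $\ell_F$. Each $\ell\in\mathfrak L$ has the form $b\|\cdot\|_1+(1-b)\int\ell_F\,\mu(dF)$ with $b\in[0,1]$ and a probability measure $\mu$.*

A *Fréchet* distribution, $F(u)=\exp(-cu^{-p})$ with $p>1$, gives $\ell_F=\|\cdot\|_p$. A *quasi-polynomial* is a finite linear combination of functions $u^{-z}(\log u)^j$ with *exponents* $z\in\mathbb C$ and integers $j\ge0$. We call $F$ *elementary* if $-\log F$ is a quasi-polynomial, possibly zero, to the right of the left end point of $F$. Our main result needs two assumptions.

**Assumption 1.** (Finite mixture) We have $\ell=\sum_{i=1}^mw_i\ell_{F_i}\neq\|\cdot\|_\infty$, with positive weights summing to one.

**Assumption 2.** (No exceptional mixture) None of the $F_i$ is Fréchet, or at least one $F_i$ is not elementary.

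Under these assumptions, Theorem 2.7 states that *the admissible generators are exactly the completely monotone ones*. The $F_i$ may have atoms, gaps in their support, and any tails compatible with a finite mean. Neither assumption can be dropped. In particular, Theorem 4.1 shows that mixtures of $p$-norms carry infinite Archimax sequences which are not frailty models. We do not classify the other mixtures that violate Assumption 2, and for infinite mixtures we obtain sufficient conditions only.

The proof rests on a statistical question: how accurately does one path of $X^\circ/s$ reveal the scale $s$? If it does so with arbitrary relative accuracy, even only on very rare events, then every admissible generator is completely monotone. We construct such events from the Poisson process behind $X^\circ$.

Section 2 proves the main theorem, and Section 3 applies it to examples. Section 4 treats mixtures of $p$-norms, Section 5 turns to general members of $\mathfrak L$, and Section 6 concludes.

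## 2 Admissible generators for finite mixtures

Let $S$ be a standard exponential variable and, given $S=s$, let $X$ be distributed as $X^\circ/s$. We write $\mathbb P_s$ and $\mathbb E_s$ for conditioning on $S=s$. A random variable is *observable* if it almost surely equals a measurable function of $X$. Limits in probability of observable variables are observable, and such convergence may be checked under each $\mathbb P_s$.

The *profile* of an observable $\Psi\ge0$ is the function $L(s)=\mathbb E_s[\Psi]$. We say that *order $k\geq1$ is attained* if there are profiles $L_n$ and positive constants $c_n,c_n'$ with

$$c_nL_n(c_n'\sigma)\longrightarrow\sigma^ke^{-\sigma}\quad\text{in }L^1\big((0,\infty),d\sigma/\sigma\big).$$

The first lemma uses an exchange of scale factors that has a counterpart in the theory of pseudo-isotropic laws, see [20].

**Lemma 2.1.** (Criterion for complete monotonicity) *Let $\ell\in\mathfrak L$. If infinitely many orders are attained, then every admissible generator is completely monotone. If $S$ is observable, then all orders are attained.*

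**Proof.** Let $Y$ have survival function $\varphi\circ\ell$, let $Y_0$ have survival function $\varphi$, and let $\xi$ be standard exponential. Take these and $X^\circ$ independent. Then

$$\mathbb P(\xi Y>x)=\mathbb P\big(\xi Y_0>\ell(x)\big)=\mathbb P(Y_0X^\circ>x),$$

so that $\xi Y\sim Y_0X^\circ$. For measurable $\Psi\ge0$, put $L(s)=\mathbb E[\Psi(X^\circ/s)]$ and $\tilde L(s)=\mathbb E[\Psi(Y/s)]$. It follows that $\mathbb E[\tilde L(s/\xi)]=\mathbb E[L(s/Y_0)]$. Integrating against $\zeta(s)\,ds/s$ with $\zeta\ge0$ gives

$$\int_0^\infty\mathbb E[\zeta(\xi s)]\,\tilde L(s)\frac{ds}s=\int_0^\infty\mathbb E[\zeta(Y_0s)]\,L(s)\frac{ds}s.$$

In particular, $L(s)\,ds/s$ and $\tilde L(s)\,ds/s$ have equal mass. If this mass is positive and finite, draw $R$ and $\tilde R$ from the normalized measures, independently of everything else. Then $Y_0R\sim\xi\tilde R$, so $Y_0R$ has a completely monotone survival function.

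This property is preserved under scaling and under weak limits on $(0,\infty)$. If order $k$ is attained, it therefore holds for $Y_0\Gamma_k/k$, where $\Gamma_k$ is an independent Gamma variable with shape $k$. Letting $k\to\infty$ proves it for $Y_0$. For the last claim, take $\Psi=S^ke^{-S}$. $\square$

For the rest of this section, Assumption 1 holds. We absorb the weights by rescaling $F_i$ to have mean $w_i$, which does not affect Assumption 2. Let $E=(0,\infty)\times\{1,\dots,m\}$ carry Lebesgue measure on each copy of the half-line, and put $E_T=\{(u,i):u>T\}$. We refer to $i$ as the *type* of the point $(u,i)$. A function $f$ on $E$ has components $f_i$ and dilates $f(\lambda\,\cdot)$, $\lambda>0$.

Define $g$ on $E$ by $g_i=-\log F_i$, and let $\alpha_i$ be the left end point of $F_i$. Each $g_i$ is non-increasing, right-continuous and integrable at infinity. It is infinite on $(0,\alpha_i)$ and finite on $(\alpha_i,\infty)$.

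Given $S=s$, let $\Pi$ be a Poisson process on $E$ with constant intensity $s$, and write $N(f)$ for the sum of $f$ over $\Pi$. Attach to each point $(u,i)$ an independent iid sequence $W_n^{u,i}\sim F_i$, and set $X_n=\inf_\Pi u/W_n^{u,i}$. Given $\Pi$, the $X_n$ are iid with

$$\mathbb P(X_n\ge t\mid\Pi)=e^{-H_t},\qquad H_t=N\big(g(\cdot/t)\big).$$

The Laplace functional of $\Pi$ shows that $X$ has the required law, compare [14,15]. By the law of large numbers, each $H_t$ is observable. When $g$ is finite everywhere, we denote by $V$ the complex span of its dilates. Then $N(f)$ is observable for all $f\in V$.

The next two lemmas give two ways of attaining orders.

**Lemma 2.2.** (Exponential tilting) *Let $f:E\to[-\infty,\infty)$ be bounded above, integrable on some $E_T$, and positive on a set of positive measure, with $\int f=-\infty$. If $N(f)$ is observable, then every even order is attained.*

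**Proof.** Put $Z=N(f)$. For $\theta>0$ we have $\mathbb E_s[e^{\theta Z}]=e^{s\kappa(\theta)}$, where $\kappa(\theta)=\int(e^{\theta f}-1)$. The integrand and its derivatives in $\theta$ are bounded by multiples of $\min\{1,|f|\}$, locally uniformly in $\theta$. So $\kappa$ is finite, smooth and convex.

By monotone convergence, $\kappa(\theta)/\theta\to-\infty$ as $\theta\downarrow0$. As $\theta\to\infty$, the positive part of the integral grows exponentially and the negative part at most linearly. Hence there is $\theta_0$ with $\kappa<0$ on $(0,\theta_0)$, $\kappa(\theta_0)=0$ and $\kappa'(\theta_0)>0$.

For even $k$, the observable $Z^ke^{\theta Z}\ge0$, read as zero if $Z=-\infty$, has profile

$$L(s)=\partial_\theta^k\,e^{s\kappa(\theta)}=e^{s\kappa(\theta)}\Big(\kappa'(\theta)^ks^k+\sum_{j=1}^{k-1}c_j(\theta)s^j\Big)$$

with continuous coefficients $c_j$. Substitute $s=\sigma/|\kappa(\theta)|$, multiply by $|\kappa(\theta)/\kappa'(\theta)|^k$, and let $\theta\uparrow\theta_0$. $\square$

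The second way is to find an observation that cannot be produced by fewer than $k$ points of $\Pi$. We write $|y|$ for the 1-norm on $\mathbb R^n$.

**Lemma 2.3.** (Forcing $k$ points) *Let $G:E\to[0,\infty]^n$ and, for all large $a$, $d_a:E\to[0,\infty]$ be such that $N(G)$ and $N(d_a)$ are observable, with $G$ finite wherever $d_a$ is. Put $b_a=\int(1-e^{-d_a})$, and let $\pi_a$ be the image under $G$ of the measure with density $e^{-d_a}$. Assume that, as $a\to\infty$:*

1. *$a^c\le b_a\le a^C$ for some $c,C>0$, and $\int\min\{1,|y|\}\,\pi_a(dy)$ is bounded;*
2. *$a^\gamma\pi_a\to\pi$ vaguely on $[0,\infty)^n\setminus\{0\}$, for some $\gamma\ge0$ and some Radon measure $\pi$;*
3. *the $\pi_a$-mass of each compact set disjoint from $\Sigma=\{0\}\cup\operatorname{supp}\pi$ decays faster than every power of $a$.*

*Let $\Sigma_k$ be the set of sums of $k$ elements of $\Sigma$, with $\Sigma_0=\{0\}$. If $\Sigma_k\neq\Sigma_{k-1}$, then order $k$ is attained. This is so for every $k$ if some linear form $\Lambda$, possibly zero, is non-negative on $\Sigma$, and $\Sigma\cap\{\Lambda=0\}$ is countable and accumulates at $0$.*

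**Proof.** The sets $\Sigma_j$ increase with $j$, and they are closed because addition is a proper map on the orthant. Choose $y_0\in\Sigma_k$ and $\delta>0$ with $\operatorname{dist}(y_0,\Sigma_{k-1})>3\delta$. Then $y_0$ is a sum of $k$ points of $\operatorname{supp}\pi$. Fix $\eta>0$ smaller than their norms, with $\pi(|y|=\eta)=0$ and $\delta/\eta>k(1+\gamma/c)$. Let $0\le\zeta\le1$ be continuous, equal to one at $y_0$, and zero outside the $\delta$-ball around $y_0$.

Consider the observable $e^{-N(d_a)}\zeta(N(G))$. Thin $\Pi$ with retention probability $e^{-d_a}$ and separate the jumps of norm larger than $\eta$. This gives the profile

$$L_a(s)=e^{-sB_a}\sum_{j\ge0}\frac{s^j}{j!}\int_{|y_1|,\dots,|y_j|>\eta}\mathbb E\big[\zeta(y_1+\dots+y_j+Z)\big]\,\pi_a(dy_1)\cdots\pi_a(dy_j).\tag{2}$$

Here $B_a=b_a+\pi_a(|y|>\eta)=b_a+O(1)$, and $Z$ is the sum of the points of a Poisson process with intensity $s\pi_a$ on $\{0<|y|\le\eta\}$. Put $s=\sigma/B_a$ and $\varepsilon_a=a^{-\gamma}/B_a$.

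We first bound $Z$. By condition 1, $\mathbb E[e^{\theta|Z|}]\le\exp(sC_\eta e^{\theta\eta})$ for $\theta>0$ and a constant $C_\eta$. Choose $\theta$ such that $C_\eta e^{\theta\eta}=B_a/2$. Markov's inequality yields

$$\mathbb P(|Z|>t)\le\frac{e^{\sigma/2}-1}{(B_a/2C_\eta)^{t/\eta}-1},\qquad t>0.$$

So $Z\to0$ in probability for fixed $\sigma$. By the choice of $\eta$, also $\mathbb P(|Z|>\delta)\le o(\varepsilon_a^k)(e^{\sigma/2}-1)$ uniformly in $\sigma$.

Only jumps in the compact set $\{\eta\le|y|\le|y_0|+\delta\}$ contribute to (2), and this set has $\pi_a$-mass at most $C'a^{-\gamma}$. We split the sum into three parts.

- For $j<k$, the integrand vanishes unless $|Z|>\delta$ or some $y_l$ has distance at least $\delta/k$ from $\Sigma$. By condition 3, these terms total at most $o(\varepsilon_a^k)(1+\sigma)^k(e^{\sigma/2}-1)$.
- The terms $j>k$ total at most $(C'\sigma\varepsilon_a)^{k+1}e^{C'\sigma\varepsilon_a}$.
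- The term $j=k$ equals $(\sigma\varepsilon_a)^k/k!$ times a uniformly bounded factor. By condition 2, this factor tends to $I=\int_{|y_l|>\eta}\zeta(y_1+\dots+y_k)\,d\pi^{\otimes k}>0$.

Dominated convergence now gives $k!\,L_a(\sigma/B_a)/(I\varepsilon_a^k)\to\sigma^ke^{-\sigma}$ in $L^1(d\sigma/\sigma)$.

For the last claim, suppose that $\Sigma_k=\Sigma_{k-1}$. Then $\Sigma_k$ is closed under addition, and so is the countable closed set $\Sigma_k\cap\{\Lambda=0\}$. This set accumulates at $0$, so it has no isolated points, which contradicts Baire's theorem. $\square$

We now look for functions to which these lemmas apply, beginning with the case where $V$ is finite-dimensional. Write $\partial=u\,d/du$.

**Lemma 2.4.** (Quasi-polynomials) *Suppose that every $g_i$ is a quasi-polynomial on $(0,\infty)$ and no $F_i$ is Fréchet. Then at least one of the following holds.*

*(a) Some real $f\in V$ is bounded above and somewhere positive, with $\int f=-\infty$.*

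*(b) There is $D\in V$ such that each $D_i$ is either strictly positive or of the form $cu^{-p}(1-\cos(\omega\log u-t))$ with $c>0$, $p>1$, $\omega\neq0$. The second form occurs at least once.*

**Proof.** Write $g=\sum_zu^{-z}Q_z(\log u)$ with $\mathbb C^m$-valued polynomials $Q_z$. Integrability at infinity forces $\operatorname{Re}z>1$. The space $V$ is finite-dimensional and dilation invariant, hence invariant under $\partial$. It therefore contains every summand $u^{-z}Q_z(\log u)$. Let $h\in V$ be the sum of the summands with real $z$.

As $u\to0$, we have

$$g_i(u)=u^{-p_i}\big(\log(1/u)\big)^{j_i}\big(T_i(\log u)+o(1)\big)$$

with a non-zero real trigonometric polynomial $T_i$, whose frequencies are arbitrary reals. Since $g_i\ge0$ and $T_i$ is almost periodic, $T_i$ is non-negative, so its constant term is positive. Hence $h_i$ is asymptotic to a positive multiple of $u^{-p_i}(\log(1/u))^{j_i}$. In particular, $g_i=O(h_i)$ and $\partial h_i/h_i\to-p_i$ as $u\to0$.

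Assume that (a) fails. Then every real $f\in V$ satisfies

$$\limsup_{u\to0}\frac{f_i(u)}{h_i(u)}\le0\ \text{ for all }i\quad\Longrightarrow\quad f\le0.\tag{3}$$

Indeed, for each $\varepsilon>0$ the function $f-\varepsilon h$ is bounded above and has integral $-\infty$, so it is nowhere positive.

Let $p=\min_ip_i$. Apply (3) to $g-Ch$ with large $C$, and to $\partial h+ph$. We find that $g\le Ch$ and that each $u^ph_i$ is non-increasing. Thus $u^pg$ is bounded at infinity. It follows that all exponents satisfy $\operatorname{Re}z\ge p$, and that $Q_z$ is constant if $\operatorname{Re}z=p$.

Put $c=Q_p$, so that $u^ph_i$ decreases to $c_i$ as $u\to\infty$. If $p_i>p$, then $u^ph_i$ is analytic and not constant, so $h_i>c_iu^{-p}$ everywhere. If $p_i=p$, then $h_i=c_iu^{-p}$ with $c_i>0$, and $g_i=u^{-p}T_i(\log u)$.

In the latter case $T_i$ is not constant, because $F_i$ is not Fréchet. So for some $\omega\neq0$, the vector $q=Q_{p+\mathrm i\omega}$ satisfies $\rho:=\max_{i:\,p_i=p}|q_i|/c_i>0$. The function

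$$D^0=\rho c\,u^{-p}-\operatorname{Re}\big(q\,u^{-p-\mathrm i\omega}\big)$$

lies in $V$, and (3) applied to $-D^0$ shows that $D^0\ge0$. Now $D=D^0+h-cu^{-p}$ has the properties in (b). $\square$

The next lemma covers the situation in which the first point among certain types can be observed.

**Lemma 2.5.** (An observable first point) *Let Assumptions 1 and 2 hold. Let $\beta_1,\dots,\beta_m\ge0$, not all zero, be such that*

$$\tau=\min\{u/\beta_i:(u,i)\in\Pi,\ \beta_i>0\}$$

*is observable. Suppose that either $\beta_i=\alpha_i$ for all $i$, or $\alpha_i=0$ for all $i$. Then infinitely many orders are attained.*

**Proof.** Call the type $i$ *free* if $\beta_i=0$, and let $E'$ be the part of $E$ with free types. The function $g$ is finite on $E'$. We use two constructions.

*Truncation.* Let $f=\sum_jc_jg(\lambda_j\,\cdot)$ with real $c_j$. Let $A>0$ satisfy $\lambda_jA\beta_i>\alpha_i$ for all $j$ and all non-free $i$. Define $f^A=-\infty$ on $\{u\le A\beta_i\}$, and $f^A=f$ elsewhere. Then $N(f^A)$ equals $\sum_jc_jH_{1/\lambda_j}$ if $\tau>A$, and $-\infty$ otherwise, so it is observable. Also, $f^A$ is bounded above outside $E'$. Lemma 2.2 therefore applies whenever $f$ is bounded above on $E'$ and $f^A>0$ on a set of positive measure.

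*Counting.* Suppose that $E'\neq\emptyset$. Let $G$ have coordinates $\int g(\cdot/t)\,\chi_l(dt)$, with finite measures $\chi_l\ge0$ of compact support in $(0,\infty)$, and suppose that $G$ is continuous on $E'$. Put $d_a=\infty$ on $\{u\le a\beta_i\}$, and $d_a=0$ elsewhere. Then $N(G)$ and $N(d_a)$ are observable, and $b_a=a\sum_i\beta_i$. On the non-free types, the supremum of $|G|$ over $u>a\beta_i$ tends to zero. So conditions 1–3 of Lemma 2.3 hold with $\gamma=0$, and $\Sigma$ is the closure of $G(E')$.

*Case 1: some free $g_i$ is not a quasi-polynomial.* The smoothings $\int g_i(\cdot/t)\chi(t)\,dt$ with $0\le\chi\in C_c^\infty(0,\infty)$ span an infinite-dimensional space. Otherwise their span would be closed in $L^1_{\rm loc}$ and so contain $g_i$. Being invariant under $\partial$, it would consist of quasi-polynomials.

Given $k$, choose $G$ with $k$ smooth coordinates whose $i$-th components are linearly independent. They vanish at infinity, so their derivatives are linearly independent as well. By the inverse function theorem, $\Sigma_k\subset\mathbb R^k$ has an interior point. On the other hand, the coordinates of $G$ are monotone, so $\Sigma$ consists of finitely many smooth curves and finitely many points. Thus $\Sigma_{k-1}$ is a Lebesgue null set, and order $k$ is attained.

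*Case 2: all free $g_i$, if there are any, are quasi-polynomials.* Let $T_\delta f=f(e^\delta\,\cdot)$. Choose a finite list of exponents $z$, with repetitions and invariant under conjugation, such that

$$\Delta_\delta=\prod_z\big(T_\delta-e^{-z\delta}\big)$$

annihilates every free $g_i$ for all $\delta>0$. If no type is free, let $\Delta_\delta$ be the identity.

Suppose that for some $\delta$ and some non-free $i$, the function $\Delta_\delta g_i$ is not almost everywhere zero on $(\alpha_i,\infty)$. Then truncation applies to $\Delta_\delta g$ or to $-\Delta_\delta g$. We take $A>1$ close to one if $\beta=\alpha$, and $A$ close to zero if $\alpha=0$.

Otherwise, divide by the appropriate power of $\delta$ and let $\delta\to0$. For every non-free $i$, this gives $\prod_z(\partial+z)g_i=0$ on $(\alpha_i,\infty)$ in the sense of distributions. So all $F_i$ are elementary, and by Assumption 2 none is Fréchet. Some type is free, for otherwise all $F_i$ would be degenerate and $\ell=\|\cdot\|_\infty$.

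Now apply Lemma 2.4 to the free types. Under (a), truncation with large $A$ finishes the proof. Under (b), write $D=\sum_jc_jg(\lambda_j\,\cdot)$ on $E'$, and use counting with $G=(g(\lambda_j\,\cdot))_j$. On $E'$, this function is strictly positive and tends to infinity as $u\to0$, so $\Sigma=\{0\}\cup G(E')$. The zeros of $D$ form finitely many two-sided geometric progressions. Hence $\Lambda(y)=\sum_jc_jy_j$ satisfies the last condition of Lemma 2.3. $\square$

It remains to handle an infinite-dimensional space $V$. Here we use the Hardy space $H^2$ of the half-plane $\operatorname{Re}z>1/2$, see [8]. Up to a constant, the Mellin transform $\hat f(z)=\int_1^\infty f(u)u^{-z}du$ is a unitary map from $L^2(E_1)$ onto $H^2(\mathbb C^m)$.

Lax's theorem [13] concerns closed subspaces of $H^2(\mathbb C^m)$ that are invariant under multiplication by $\lambda^{-z}$ for all $\lambda\ge1$. It states that each such subspace equals $\Theta H^2(\mathbb C^r)$, where $0\le r\le m$ and $\Theta$ is a bounded analytic $m\times r$ matrix function with isometric boundary values. The continuation argument below is of the kind used in [5].

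**Lemma 2.6.** (Observable power sums) *Suppose that all $\alpha_i=0$, that some $g_i$ is not a quasi-polynomial, and that $S$ is not observable. Then there are unit vectors $v_n\in\mathbb C^m$ and numbers $z_n$ with $\operatorname{Re}z_n>1$ and $|z_n|\to\infty$ such that each $N(v_nu^{-z_n})$ is observable.*

**Proof.** *Step 1: the closure $\mathcal K$ of $V$ in $L^2(E_1)$ contains such functions $v_nu^{-z_n}$.* Extend elements of $L^2(E_1)$ by zero. Dilation invariance of $V$ shows that $\mathcal K^\perp$ is invariant under $k\mapsto k(\cdot/\lambda)$ for $\lambda\ge1$. So its Mellin transform is some $\Theta H^2(\mathbb C^r)$. Since $\langle k,vu^{-\bar z}\rangle=v^*\hat k(z)$, we have

$$v^*\Theta(z)=0\quad\Longrightarrow\quad vu^{-\bar z}\in\mathcal K.\tag{4}$$

If $r<m$, such a unit vector $v$ exists for every $z$, and Step 1 is complete.

Let $r=m$. Denote by $\mathcal J\subset L^2(1,\infty)$ the orthogonal complement of all components of all members of $V$. By Cramer's rule, $\hat{\mathcal J}\supset(\det\Theta)H^2$. Hence $\hat{\mathcal J}=BH^2$ for an inner function $B$ dividing $\det\Theta$. We claim that $B$ is a Blaschke product whose zeros lie in $\operatorname{Re}z>1$.

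Let $f$ be a component of a member of $V$. It is integrable on $(1,\infty)$, so

$$f^\#(z)=\int_1^\infty\overline{f(u)}\,u^{z-1}du$$

is bounded and continuous on $\operatorname{Re}z\le1$, and analytic in the interior. On the line $\operatorname{Re}z=1/2$ it is the complex conjugate of $\hat f$. The relation $\hat f\perp BH^2$ thus says that $Bf^\#$ is the boundary function of some $h\in H^2$. By uniqueness from boundary values, $h=Bf^\#$ on the strip $1/2<\operatorname{Re}z\le1$.

Suppose that $B$ has a non-constant inner divisor $B_0$ of one of the following two kinds.

- $B_0$ is a single Blaschke factor with zero in $\operatorname{Re}z\le1$. Then $h$ vanishes at that zero, so $h/B_0\in H^2$.
- $B_0$ is singular, with a compactly supported measure on the boundary line. Then $h/B_0=(B/B_0)f^\#$ is bounded on the strip, while $h$ and $1/B_0$ are bounded on $\operatorname{Re}z\ge1$. So $h/B_0$ is bounded with square-integrable boundary values, and again $h/B_0\in H^2$.

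In both cases $\hat f\perp(B/B_0)H^2$ for every $f$. This gives $(B/B_0)H^2\subset BH^2$, which is impossible.

Nor can $B$ have a factor $\lambda^{1/2-z}$ with $\lambda>1$. If it did, every $k\in\mathcal J$ would vanish on $(1,\lambda)$. As $V$ is invariant under all dilations, $k(\lambda\,\cdot)$ would again lie in $\mathcal J$, and iteration would give $\mathcal J=\{0\}$. The claim now follows from the factorization of inner functions.

If $B$ had finitely many zeros, $\mathcal J^\perp$ would consist of quasi-polynomials. Each $g_i$ would then be a quasi-polynomial on $(\lambda,\infty)$ for every $\lambda>0$, and hence on $(0,\infty)$. So $B$ has infinitely many zeros. They lie in $\operatorname{Re}z>1$ and therefore tend to infinity. They are also zeros of $\det\Theta$, so (4) completes Step 1.

*Step 2: observability.* For $f\in L^1(E_T)\cap L^2(E_T)$ we have

$$\mathbb E_s\big|N(f1_{E_T})\big|^2=s\int_{E_T}|f|^2+s^2\Big|\int_{E_T}f\Big|^2.\tag{5}$$

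Suppose that $f\mapsto\int_{E_1}f$ were unbounded on $V$ with respect to the norm of $L^2(E_1)$. By dilation, the same would hold for every $E_T$. We could then choose $f_n\in V$ with $\int_{E_{1/n}}f_n=1$ and $\int_{E_{1/n}}|f_n|^2\to0$. Since $\mathbb P_s(\Pi\subset E_{1/n})\to1$, this would give $N(f_n)\to S$ in probability, contrary to the hypothesis. So the functional is bounded, and dilation yields

$$\Big|\int_{E_T}f\Big|\le C\sqrt T\,\|f\|_{L^2(E_T)},\qquad f\in V,\ T>0.\tag{6}$$

Let $e=vu^{-z}\in\mathcal K$ with $\operatorname{Re}z>1$, and fix $T>0$. Dilates of $e$ are multiples of $e$, so there are $f_n\in V$ with $f_n\to e$ in $L^2(E_T)$. Splitting the integral at $T'>T$ and using (6), we obtain

$$\limsup_n\Big|\int_{E_T}(f_n-e)\Big|\le C\sqrt{T'}\,\|e\|_{L^2(E_{T'})}+\int_{E_{T'}}|e|=O\big(T'^{\,1-\operatorname{Re}z}\big).$$

Letting $T'\to\infty$ shows that the left-hand side is zero. By (5), $N(f_n)\to N(e)$ in probability on the event $\{\Pi\subset E_T\}$. A diagonal sequence with $T\to0$ shows that $N(e)$ is observable. $\square$

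We can now prove the main result.

**Theorem 2.7.** (Kimberling's theorem for finite mixtures) *Let $\ell=\sum_{i=1}^mw_i\ell_{F_i}\neq\|\cdot\|_\infty$, with positive weights summing to one. Suppose that no $F_i$ is Fréchet, or that some $F_i$ is not elementary. Then the following are equivalent for a generator $\varphi$.*

*(i) $C_{\varphi,\ell}$ is a copula in every dimension.*

*(ii) $\varphi$ is completely monotone.*

*(iii) $\varphi\circ\ell$ is the survival function of $X^\circ/M$ for a positive variable $M$ independent of $X^\circ$.*

**Proof.** Bernstein's theorem gives (ii) $\Rightarrow$ (iii), and (iii) $\Rightarrow$ (i) is clear. By Lemma 2.1, it remains to show that infinitely many orders are attained. We may assume that $S$ is not observable.

*Case A: some $\alpha_i>0$.* Define $\tau$ as in Lemma 2.5, with $\beta=\alpha$. Almost surely, $H_t$ is finite for $t<\tau$ and infinite for $t>\tau$. So $\tau$ is observable, and Lemma 2.5 applies.

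*Case B: all $\alpha_i=0$ and all $g_i$ are quasi-polynomials.* Then no $F_i$ is Fréchet, and Lemma 2.4 applies. Under (a), we conclude with Lemma 2.2. Under (b), we use Lemma 2.3 with $G=g$ and $d_a=aD$, whose conditions we now check.

Clearly $b_a\le a\int\min\{1,D\}$ for $a\geq 1$. For a component of cosine form, $aD_i$ is bounded away from zero on a fixed proportion of $(0,a^{1/p})$, so $b_a\ge ca^{1/p}$. Since $\min\{1,g\}$ is integrable, condition 1 holds.

Each $g_i$ decreases continuously from $\infty$ to $0$, so compact subsets of $(0,\infty)$ have compact preimages. The zeros of $D$ are isolated and quadratic. By Laplace's method, $\sqrt a\,\pi_a$ converges vaguely to a measure consisting of positive atoms at the points of $g(\{D=0\})$. On compact sets avoiding these points, $\pi_a$ is exponentially small. Finally, $\Sigma$ is countable and accumulates at $0$. Hence all orders are attained.

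*Case C: all $\alpha_i=0$ and some $g_i$ is not a quasi-polynomial.* Lemma 2.6 provides observables $Z_n=N(v_nu^{-z_n})$, where $z_n=r_n+\mathrm i\omega_n$. After passing to a subsequence, either $r_n\to\infty$ or $r_n\to r\in[1,\infty)$.

Suppose that $r_n\to\infty$. We may assume that $|v_{n,i}|^{1/r_n}\to\beta_i$ for each $i$, and then $\max_i\beta_i=1$. Almost surely, $\beta_i/u$ attains its maximum $1/\tau$ at exactly one point of $\Pi$. For $\varepsilon>0$ and large $n$, the other points contribute at most $\sum((\beta_i+\varepsilon)/u)^{r_n}$ to $|Z_n|$. For small $\varepsilon$, this sum is of smaller exponential order than $\tau^{-r_n}$. So $|Z_n|^{1/r_n}\to1/\tau$, and Lemma 2.5 applies.

Suppose finally that $r_n\to r$. We may assume that $v_n\to v$ and $|\omega_{n+1}|\ge|\omega_n|+1$. Put $a(u,i)=|v_i|u^{-r}$ and

$$Z^*=\sum_{(u,i)\in\Pi}a(u,i)\cos U_{u,i},$$

with independent uniform angles $U_{u,i}$. The series converges because $N(a^2)<\infty$. We claim that for bounded Lipschitz functions $\zeta$,

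$$\frac1n\sum_{j\le n}\zeta(\operatorname{Re}Z_j)\longrightarrow\mathbb E[\zeta(Z^*)\mid\Pi]\quad\text{in probability}.\tag{7}$$

By Weyl's metric theorem [12, Chapter 1, Section 4], the sequence $(\omega_jt)_j$ is equidistributed modulo $2\pi$ for almost every $t$. Consider the finitely many points of $\Pi$ with $u\le T$, where $T\geq1$. Given their number, each non-trivial integer combination of their logarithms has a density. So their phases $u^{-\mathrm i\omega_j}$ are almost surely jointly equidistributed along $j$. This proves (7) with all sums restricted to $u\le T$.

By (5), the omitted part of $Z_j$ has second moment at most $s/T+ms^2|z_j-1|^{-2}$ under $\mathbb P_s$. The omitted part of $Z^*$ has second moment at most $s/T$. Letting $T\to\infty$ proves (7).

Thus the conditional law of $Z^*$ given $\Pi$ is observable. So are its second and fourth cumulants, which equal $N(a^2)/2$ and $-3N(a^4)/8$. Lemma 2.2 with $f=2a^2-a^4$ completes the proof. $\square$

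## 3 Examples for the main theorem

For $m=1$, Theorems 1.1 and 2.7 together settle the whole extremal boundary of $\mathfrak L$.

**Corollary 3.1.** (Extremal norms) *If $F$ is degenerate, every generator is admissible for $\ell_F$. If $F$ is Fréchet with index $p$, then $\varphi$ is admissible if and only if $\varphi(x^{1/p})$ is completely monotone. For every other $F$, a generator is admissible if and only if it is completely monotone. In all three cases, the copulas form a frailty model.*

**Example 3.2.** (Hüsler–Reiss, Galambos and Cuadras–Augé families) In [17, Examples 3.1–3.3], $F$ is log-normal, Weibull, or a two-point law with an atom at zero. In each case $-\log F$ is integrable over $(0,\infty)$, which no non-zero quasi-polynomial is. So these $F$ are not elementary. Every finite mixture that contains one of them admits only completely monotone generators, whatever its other components are. For such a mixture, each of the other generators used in [17] ceases to give a copula from some finite dimension onward.

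**Example 3.3.** (Perturbed Gumbel family) For $p>1$ and $0<\varepsilon\le1/2$, let

$$F(u)=\exp\big(-cu^{-p}(1+\varepsilon\cos\log u)\big),$$

with $c$ chosen to give unit mean. Comparison with two Fréchet laws shows that, in all dimensions simultaneously,

$$\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{1/p}\|x\|_p\le\ell_F(x)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{1/p}\|x\|_p.$$

The norm $\|\cdot\|_p$ admits the generator $\exp(-x^p)$. Yet for every $\varepsilon>0$, the norm $\ell_F$ admits only completely monotone generators. The admissible class is therefore not determined by the growth of the norm, nor is it stable under uniformly small perturbations.

## 4 The case of mixtures of $p$-norms

Mixtures of $p$-norms violate Assumption 2. For a single $p$-norm, the additional generators merely reparameterize frailty models. With two components they produce new copulas.

Let $m\ge2$ and $1<p_1<\dots<p_m\le\infty$, and let $w_1,\dots,w_m$ be positive weights summing to one. Put $K_i=p_i/(p_i-1)$, with $K_i=1$ if $p_i=\infty$, and let $K=\sum_iK_i$. We consider

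$$\ell(x)=\sum_{i=1}^mw_i\|x\|_{p_i},\qquad\varphi(x)=\Big(1+\frac xK\Big)e^{-x}.\tag{8}$$

Since $(-1)^n\varphi^{(n)}(0)=1-n/K$, this generator is not completely monotone.

Our construction uses Kanter's representation [9]. Let $U$ be uniform on $(0,\pi)$ and let $\xi$ be an independent standard exponential variable. Then $(A_p(U)/\xi)^{p-1}$ has Laplace transform $\exp(-\lambda^{1/p})$, where

$$A_p(t)=\Big(\frac{\sin(t/p)}{\sin t}\Big)^{p/(p-1)}\frac{\sin(t-t/p)}{\sin(t/p)}.$$

We set $A_\infty=1$.

---

**Algorithm 1.** Simulation of $C_{\varphi,\ell}$ from (8) in dimension $d$, with fresh randomness in every draw

1. Draw $J\in\{1,\dots,m\}$ with $\mathbb P(J=i)=K_i/K$.
2. For each $i$, draw $U_i$ uniformly on $(0,\pi)$. Draw $\xi_i$ from the standard Gamma law with shape $2$ if $i=J$, and with shape $1$ otherwise.
3. For $n=1,\dots,d$, draw standard exponential variables $\epsilon_{n,1},\dots,\epsilon_{n,m}$ and set
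$$Y_n=\min_i\ w_i^{-1}\,\epsilon_{n,i}^{1/p_i}\big(\xi_i/A_{p_i}(U_i)\big)^{1/K_i}.$$
4. Return $(\varphi(Y_1),\dots,\varphi(Y_d))$.

---

**Theorem 4.1.** (Archimax sequences that are not frailty models) *For $\ell$ and $\varphi$ in (8), the generator $\varphi$ is admissible, and Algorithm 1 simulates $C_{\varphi,\ell}$ exactly. There is no pair of a completely monotone generator $\psi$ and a norm $\ell'\in\mathfrak L$ such that $C_{\varphi,\ell}=C_{\psi,\ell'}$ in all dimensions.*

**Proof.** Fix $i$ and $x$. Let $P(t)$ be the probability that $\epsilon_{n,i}^{1/p_i}(t/A_{p_i}(U_i))^{1/K_i}>x_n$ for all $n$. Kanter's representation and scaling give

$$\int_0^\infty re^{-rt}P(t)\,dt=\exp\big(-r^{1/K_i}\|x\|_{p_i}\big),\qquad r>0,$$

and for $p_i=\infty$ this is immediate. Dividing by $r$ and differentiating at $r=1$ yields

$$\int_0^\infty te^{-t}P(t)\,dt=\Big(1+\frac{\|x\|_{p_i}}{K_i}\Big)e^{-\|x\|_{p_i}}.$$

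Conditioning on $J$, we obtain

$$\mathbb P(Y>x)=\sum_i\frac{K_i}K\Big(1+\frac{w_i\|x\|_{p_i}}{K_i}\Big)e^{-\ell(x)}=\varphi\circ\ell(x).$$

This proves the first two claims.

Now suppose that a pair $(\psi,\ell')$ as described exists. Then $\chi=\psi^{-1}\circ\varphi$ is an increasing homeomorphism of $[0,\infty)$ with

$$\chi(\ell(x))=\ell'\big(\chi(x_1),\chi(x_2),\dots\big).$$

As in the identifiability results of [3], this forces $\chi$ to be a power. Indeed, the numbers $\theta>0$ for which $\chi(\theta t)/\chi(t)$ does not depend on $t$ form a closed multiplicative group. Taking $n$ equal arguments shows that it contains $\theta_n=\sum_iw_in^{1/p_i}$. Since $1\neq\theta_{n+1}/\theta_n\to1$, the group is all of $(0,\infty)$. Hence $\chi(t)=ct^q$ with $c,q>0$.

If $q\le1$, then $\varphi(t)=\psi(ct^q)$ would be completely monotone. So $q>1$, and $\ell(x)^q=\ell'(x_1^q,x_2^q,\dots)$.

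A stable tail dependence function is an expected weighted maximum. Its increments in the first argument are therefore non-increasing in the other arguments, and $\ell^q$ inherits this property. Take $y$ as the first argument, followed by $n$ arguments equal to $zn^{-1/p_1}$, and let $n\to\infty$. The property passes to the limit function

$$\Big(w_1\big(y^{p_1}+z^{p_1}\big)^{1/p_1}+(1-w_1)y\Big)^q.$$

Its derivative in $y$ at $y=0$ equals $q(1-w_1)(w_1z)^{q-1}$, which increases strictly in $z>0$. This is a contradiction. $\square$

**Example 4.2.** (Failure in a fixed dimension) The simplest instance is

$$\ell=\tfrac12\big(\|\cdot\|_2+\|\cdot\|_\infty\big),\qquad\varphi(x)=(1+x/3)e^{-x}.$$

Here, for all large $d$, even the single $d$-dimensional copula has no Archimax representation with a completely monotone generator.

To see this, note that $\theta_4=3/2$ and $\theta_9=2$ generate a dense group. So a representation in dimension $d\ge9$ gives an exponent $q_d>1$ as above, with $\varphi(x^{1/q_d})$ completely monotone. Complete monotonicity survives pointwise limits, so all $q_d$ exceed a common $q>1$. The monotonicity of increments passes from $\ell^{q_d}$ to its increasing concave transform $\ell^q$. The proof above rules this out for large $d$.

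## 5 General exchangeable stable tail dependence functions

For arbitrary $\ell\in\mathfrak L$, Lemma 2.1 gives a sufficient condition in the spirit of the proof of Schoenberg's theorem by the law of large numbers [10]. In particular, it covers all finite mixtures that include the 1-norm.

**Proposition 5.1.** (Drift or finite mean) *Let $\ell\in\mathfrak L$ be represented by $(b,\mu)$ as in Theorem 1.2. Suppose that $b>0$, or that*

$$I=\int\!\!\int_0^\infty-\log F(u)\,du\,\mu(dF)<\infty.$$

*Then a generator is admissible for $\ell$ if and only if it is completely monotone.*

**Proof.** By the series representation in [15], the sequence $X$ is conditionally iid with conditional survival function $e^{-H_t}$, where

$$\mathbb E_s\big[e^{-\lambda H_t}\big]=e^{-st\Phi(\lambda)},\qquad\Phi(\lambda)=b\lambda+(1-b)\int\!\!\int_0^\infty\big(1-F(u)^\lambda\big)\,du\,\mu(dF).$$

As before, $H_t$ is observable. By dominated convergence, $t\Phi(\lambda/t)\to b\lambda$ as $t\to0$. So $H_t/t\to bS$ in probability. If $b=0$ and $I<\infty$, monotone convergence gives $t\Phi(\lambda/t)\to I\lambda$ as $t\to\infty$. So $H_t/t\to IS$ in probability, and $I>0$. In both cases $S$ is observable, and Lemma 2.1 applies. $\square$

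**Example 5.2.** (Finiteness of the mixture is needed) Let $\ell_0=\ell_F$ for a two-point law $F$ with an atom at zero. Under $\mathbb P_1$, the associated process $H$ is a multiple of a Poisson process. For $p>1$, put $\ell(x)=\ell_0(x_1^p,x_2^p,\dots)^{1/p}$. Then

$$\ell(x)=\frac1{\Gamma(1-1/p)}\,\mathbb E_1\Big[\int_0^\infty\Big(1-\prod_n\exp\big(-H_{(x_n/u)^p}\big)\Big)du\Big].$$

So $\ell$ is an infinite mixture of extremal norms, built from rescaled versions of the distribution functions $u\mapsto\exp(-H_{u^{-p}})$. These have infinitely many jumps, so none is Fréchet or even elementary. Nevertheless, $\exp(-x^p)$ is admissible for $\ell$, and it is not completely monotone.

## 6 Conclusion and outlook

Kimberling's theorem extends to all finite mixtures of extremal exchangeable norms, apart from the maximum norm and possibly those mixtures of elementary distributions that have a Fréchet component. Wherever it holds, the frailty construction produces every Archimax model that exists in all dimensions. Mixtures of $p$-norms show that the frailty construction does not produce every infinite Archimax sequence.

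Three questions remain open. The first is to determine the admissible generators for the exceptional finite mixtures. The second is to find a condition on the pair $(b,\mu)$ that is necessary as well as sufficient for Kimberling's conclusion. The third is whether the same picture holds for the reciprocal Archimax copulas of [17], where the generator is unbounded and the proof of Lemma 2.1 does not apply directly.
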